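# ON THE RISK OF HISTOGRAMS WITH FIXED BINS OVER CONVEX CLASSES OF DENSITIES

Claude

*Autonomous unpublished manuscript*

A density on the half-line is to be estimated, with $\mathbb L^1$ loss, by a histogram based on $n$ independent observations. We ask what is lost when the bins must be chosen in advance. For every convex class of decreasing densities, the least maximal risk of a fixed partition is at most $8\rho+5n^{-1/2}$, where $\rho$ is the maximal risk when the bins may depend on the true density. Letting them depend on the sample as well gains only a further absolute factor, up to a term of order $n^{-1/2}$. If the class is also stable under local averaging, a fixed histogram is minimax among all estimators in the same sense. For convex classes without monotonicity, the worst factor lost by fixing the bins has exact order $\log n/\log\log n$.

*AMS subject classifications.* Primary 62G07; secondary 62C20.
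*Key words and phrases.* Histograms, decreasing densities, convex classes, minimax risk, Grenander estimator.

## 1. Introduction.

Let $\Theta(a,H,L)$ be the set of decreasing densities on $[a,a+L]$ bounded by $H$, and let $S=\log(HL+1)$. Birgé (1987b) showed that a histogram with geometrically growing bins has $\mathbb L^1$ risk at most $1.89(S/n)^{1/3}+0.20(S/n)^{2/3}$ on this set. For $S\ge1.3$ and $n\ge39S$, this is within a factor ten of the minimax lower bound of Birgé (1987a). These bins depend neither on the density nor on the sample, a property which later proved useful in testing [Daskalakis et al. (2013)].

Much subsequent work lets the data choose the bins. Birgé (1989) and Reboul (2005) bound the risk of Grenander-type estimators by a functional describing the best histogram for the true density. Other adaptive procedures are given by Chan et al. (2014), Devroye and Reddad (2019), Devroye and Hamdan (2022) and Baraud, Halconruy and Maillard (2022). None of them can improve on the fixed bins over $\Theta(a,H,L)$ by more than a constant factor in the range above. This is known, however, only because two separately computed rates agree. Is it an accident of that class? We shall show that it follows from convexity and monotonicity, and determine how much survives without monotonicity.

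All our densities live on $(0,\infty)$, and decreasing means nonincreasing. A *partition* $T$ is given by finitely many *knots* $0<x_1<\dots<x_p$. Its *bins* are the intervals $(x_{j-1},x_j]$, with $x_0=0$, and the *last bin* $(x_p,\infty)$. Let $P$ be the law with density $f$ and $P_n$ the empirical measure of $n$ independent observations from $P$. The histogram $\hat f_T$ equals $P_n(I)/|I|$ on each bounded bin $I$ and $0$ on the last one. Its risk is $R_n(T,f)=\mathbb E_f\|\hat f_T-f\|_1$. For a class $\Theta$ we consider

$$A_n(\Theta)=\inf_T\sup_{f\in\Theta}R_n(T,f),\qquad \rho_n(f)=\inf_TR_n(T,f),\qquad \ell_n(f)=\mathbb E_f\Big[\inf_T\|\hat f_T-f\|_1\Big].$$

In the first quantity the bins are chosen in advance, in the second with knowledge of $f$, and in the third with knowledge of both $f$ and the sample. Put $\rho_n(\Theta)=\sup_\Theta\rho_n(f)$, so that $\rho_n(\Theta)\le A_n(\Theta)$. Let $M_n(\Theta)$ be the minimax $\mathbb L^1$ risk over all estimators.

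In Section 2 we prove that, for every convex class of decreasing densities and every $n$,

$$A_n(\Theta)\le 8\rho_n(\Theta)+5n^{-1/2}.\tag{1.1}$$

If the class is also stable under local averaging, as $\Theta(0,H,L)$ is, then

$$A_n(\Theta)\le 42M_n(\Theta)+9n^{-1/2}.\tag{1.2}$$

In Section 3 we show that, for every density, monotone or not,

$$\rho_n(f)\le700\,\ell_n(f)+200\,n^{-1/2}.\tag{1.3}$$

This yields a converse to the bound of Birgé (1989) at each decreasing density. It also shows that on any convex class of such densities, some fixed histogram has maximal risk within an absolute factor of that of the Grenander estimator. In Section 4 we prove that, for an arbitrary convex class and $n\ge3$,

$$A_n(\Theta)\le C\,\frac{\log n}{\log\log n}\,\big[\rho_n(\Theta)+n^{-1/2}\big],\tag{1.4}$$

and that the order of this factor cannot be improved. Throughout, $C$ and $c$ denote positive absolute constants.

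The idea that convexity favours nonadaptive rules is familiar from the estimation of linear functionals [Donoho and Liu (1991), Juditsky and Nemirovski (2009)]. It has limits: on nonsymmetric convex sets, adaptive algorithms can gain polynomial factors [see Krieg, Novak and Ullrich (2024)]. Those results do not cover the choice of bins, and we know of no earlier comparison of $A_n$ and $\rho_n$ over general convex classes. Our main tool is a way of replacing a random partition by a fixed one which serves for all densities at once.

## 2. Performance of histograms with fixed bins.

Intervals are of the form $(u,v]$, read as $(u,\infty)$ when $v=\infty$. For an integrable function $h$ put

$$\beta_h(I)=\inf_{y\in\mathbb R}\int_I|h(x)-y|\,dx.$$

This is a seminorm in $h$ and is superadditive in $I$. For a density, $\beta_f(I)\le P(I)$, with equality if $I$ is unbounded. On a bounded interval the infimum is attained at a median of $f$ on $I$, which is at most $2/|I|$. It follows that $\beta_f((u,v])$ is continuous on $\{0\le u\le v\le\infty\}$.

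If $f$ is decreasing and $I$ is bounded, with left and right halves $I'$ and $I''$, then the value of $f$ at the midpoint is a median, and

$$\beta_f(I)=P(I')-P(I'').\tag{2.1}$$

This difference also serves as a measure of bias in Devroye and Reddad (2019) and Devroye and Hamdan (2022). What matters here is that it is linear in $f$.

The random error will be measured by $\varphi(p)=\min\{2p,(p/n)^{1/2}\}$. This function is increasing and concave, and

$$\varphi(p_1+\dots+p_k)\le\varphi(p_1)+\dots+\varphi(p_k)\le k^{1/2}\varphi(p_1+\dots+p_k).\tag{2.2}$$

LEMMA 1. *Let $m(p)=\mathbb E|N/n-p|$, where $N$ is binomial $(n,p)$. Then*

$$2^{-1/2}(1-p)\varphi(p)\le m(p)\le\varphi(p).$$

PROOF. The upper bound is clear. For $n\ge2$ and $1/n\le p\le1-1/n$, Berend and Kontorovich (2013) prove that $m(p)\ge[p(1-p)/(2n)]^{1/2}$, which suffices. For $p\le1/n$ we have $m(p)=2p(1-p)^n$ and $(1-p)^{n-1}\ge e^{-np}$. Hence

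$$m(p)\ge(1-p)\varphi(p)\,e^{-np}\max\{1,2(np)^{1/2}\}\ge(2/e)(1-p)\varphi(p).$$

The remaining case follows because $m(p)=m(1-p)$ and $\varphi(p)/p$ is decreasing. □

Summing over all the bins of $T$, define

$$B(T,f)=\sum_I\beta_f(I),\qquad V(T,f)=\sum_I\varphi(P(I)),\qquad U=4B+2\sqrt2\,V.$$

Let $\mathcal T_n$ be the set of partitions with at most $8n$ knots.

LEMMA 2. *For every density $f$ and every partition $T$,*

$$B(T,f)\le R_n(T,f)\le2B(T,f)+V(T,f),\qquad V(T,f)\le\sqrt2\,R_n(T,f)+\tfrac54n^{-1/2}.\tag{2.3}$$

*Moreover, some $T'\in\mathcal T_n$ satisfies $U(T',f)\le8R_n(T,f)+4n^{-1/2}$.*

PROOF. Let $r(I)$ be the contribution of the bin $I$ to the risk, and let $p=P(I)$. If $I$ is bounded, the mean of $f$ on $I$ approximates $f$ there within $2\beta_f(I)$. Therefore

$$\max\{\beta_f(I),m(p)\}\le r(I)\le2\beta_f(I)+m(p),$$

and Lemma 1 gives $\varphi(p)\le\sqrt2\,r(I)+pn^{-1/2}$. On the last bin, $r(I)=\beta_f(I)$ and $\varphi(p)\le(p/n)^{1/2}$. Since $1-p+p^{1/2}\le5/4$, summation gives (2.3).

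To get $T'$, merge each maximal run of bounded bins of probability at most $1/(4n)$. Fewer than $4n$ bounded bins have larger probability, so $T'\in\mathcal T_n$. A small bin has $r(I)\ge2p(1-p)^n\ge3p/2$. A merged bin $K$ thus contributes to $U$ at most

$$(4+4\sqrt2)P(K)\le8\sum_{I\subset K}r(I).$$

The previous inequalities apply to the other bins and leave a remainder of at most $2\sqrt2\cdot\frac54n^{-1/2}<4n^{-1/2}$. □

Say that an interval is *cut* by $T$ if it contains a knot of $T$, and *intact* if it lies in one bin of $T$. Every interval has at least one of these properties.

LEMMA 3. *For every density $f$, partition $T$ and finite family of disjoint intervals $J$,*

$$\sum_{J\text{ intact}}\beta_f(J)\le B(T,f),\qquad\sum_{J\text{ cut}}\varphi(P(J))\le\sqrt2\,V(T,f).$$

PROOF. The first inequality is superadditivity. A cut interval which meets a bin $I$ contains an endpoint of $I$, so at most two cut intervals meet $I$. By (2.2),

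$$\sum_{J\text{ cut}}\varphi(P(J))\le\sum_I\sum_{J\text{ cut}}\varphi(P(I\cap J))\le\sqrt2\sum_I\varphi(P(I)).\qquad\square$$

We now construct the fixed bins. Let $\hat T$ be a random partition taking finitely many values, and let $0<\alpha<1$. Start from $x_0=0$. Given $x_j$, let $\xi$ be the first knot of $\hat T$ larger than $x_j$, with $\xi=\infty$ if there is none, and put

$$x_{j+1}=\min\{x\in(x_j,\infty]:\mathbb P(\xi\le x)>1-\alpha\}.$$

Stop when $x_{j+1}=\infty$. This must happen, since each finite $x_{j+1}$ is one of the finitely many possible knots of $\hat T$. We call the resulting partition $T^*$ the *$\alpha$-rounding* of $\hat T$. It depends only on the law of $\hat T$. By construction,

$$\mathbb P(J\text{ is intact})\ge\alpha\ \text{ for each bin }J\text{ of }T^*,\qquad\mathbb P(J\text{ is cut})>1-\alpha\ \text{ for each bounded one},\tag{2.4}$$

where both events refer to $\hat T$.

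PROPOSITION 1. *For any class $\Theta$ of densities,*

$$A_n(\Theta)\le\sup_\pi\inf_{T\in\mathcal T_n}\int U(T,f)\,\pi(df)+n^{-1/2},$$

*where $\pi$ ranges over the finitely supported probabilities on $\Theta$.*

PROOF. Call the supremum $z$. Fix $\varepsilon>0$ and a finite set $\Theta_0\subset\Theta$. The convex hull of the vectors $(U(T,f))_{f\in\Theta_0}$, $T\in\mathcal T_n$, contains a point whose coordinates are all smaller than $z+\varepsilon$. Otherwise a separating hyperplane would give a $\pi$ contradicting the definition of $z$. Thus some random $\hat T\in\mathcal T_n$, taking finitely many values, satisfies $\mathbb EU(\hat T,f)<z+\varepsilon$ on $\Theta_0$.

Let $T^*$ be its $\frac12$-rounding. Apply Lemma 3 to the bins of $T^*$, take expectations and use (2.4). For every $f$ we obtain

$$B(T^*,f)\le2\,\mathbb EB(\hat T,f),\qquad V(T^*,f)\le2\sqrt2\,\mathbb EV(\hat T,f)+n^{-1/2},$$

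where $n^{-1/2}$ accounts for the last bin. Consequently

$$2B(T^*,f)+V(T^*,f)\le z+\varepsilon+n^{-1/2}\quad\text{for }f\in\Theta_0.\tag{2.5}$$

By (2.4) again, $T^*$ has at most $16n$ knots.

Represent such partitions by the points of the compact set $\{0\le x_1\le\dots\le x_{16n}\le\infty\}$, ignoring empty bins. For each $f$, the function $2B+V$ is continuous on this set. The inequality in (2.5) therefore defines a closed subset for each $f\in\Theta$, and these subsets have the finite intersection property. Hence one partition satisfies it for all $f\in\Theta$. We conclude by (2.3). □

THEOREM 1. *If $\Theta$ is a convex class of decreasing densities, then (1.1) holds for every $n\ge1$.*

PROOF. By (2.1), $B(T,\cdot)$ is affine on $\Theta$, while $V(T,\cdot)$ is concave. Thus $\int U(T,f)\,\pi(df)\le U(T,\bar f)$, where $\bar f=\int f\,\pi(df)$ belongs to $\Theta$. Proposition 1 gives

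$$A_n(\Theta)\le\sup_{f\in\Theta}\inf_{T\in\mathcal T_n}U(T,f)+n^{-1/2},\tag{2.6}$$

and the last assertion of Lemma 2 completes the proof. □

To compare histograms with arbitrary estimators we use intervals on which bias and random error balance. The same rule underlies the idealized trees of Devroye and Reddad (2019). We need it for a prior.

LEMMA 4. *Let $\pi$ be a finitely supported probability on densities, $\bar P$ the law with density $\bar f=\int f\,\pi(df)$, and $0<s<\infty$. There are disjoint intervals $J_1,\dots,J_k\subset(0,s]$, with $k\ge0$, such that*

$$\int\beta_f(J_j)\,\pi(df)=\varphi(\bar P(J_j))=[\bar P(J_j)/n]^{1/2}\ge1/n.$$

*With $W=\sum_j\varphi(\bar P(J_j))$, they also satisfy*

$$\inf_{T\in\mathcal T_n}\int U(T,f)\,\pi(df)\le7W+8n^{-1/2}+4\bar P((s,\infty)).$$

PROOF. Write $b(J)=\int\beta_f(J)\,\pi(df)$. Starting from $u=0$, let $v$ be the first point of $(u,s]$ at which

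$$b((u,v])=\max\{1/n,\,[\bar P((u,v])/n]^{1/2}\},$$

and repeat from $v$ as long as such a point exists. Since $b\le\bar P$, each interval obtained has $\bar P(J_j)\ge1/n$. This proves the first assertion and shows that $k\le n$.

By continuity, the remaining part of $(0,s]$ has $b\le n^{-1/2}$. Take as knots $s$ and the right endpoints of the $J_j$. The mean of $B$ is then at most $W+n^{-1/2}+\bar P((s,\infty))$. By concavity, the mean of $V$ is at most $W+\sqrt2\,n^{-1/2}$. □

Call a class of decreasing densities *stable under local averaging* if, with each $f$, it contains the density obtained by replacing $f$ by its mean on any bounded interval inside which $f$ is positive.

THEOREM 2. *If $\Theta$ is a convex class of decreasing densities which is stable under local averaging, then (1.2) holds for every $n\ge1$.*

PROOF. Fix $f\in\Theta$, and choose $s$ such that $f>0$ on $(0,s)$ and $P((s,\infty))\le\varepsilon$. Apply Lemma 4 to the point mass at $f$. Write $\beta_j=\beta_f(J_j)$, so that $\beta_j^2=P(J_j)/n$ and $W=\sum\beta_j$.

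For $\sigma\in\{0,1\}^k$, define $f_\sigma\in\Theta$ by averaging $f$ over $J_j$ if $\sigma_j=0$, and over each half of $J_j$ if $\sigma_j=1$. By (2.1), changing $\sigma_j$ from $0$ to $1$ adds $\beta_j/|J_j|$ on the left half of $J_j$ and subtracts it on the right half. The two densities are at $\mathbb L^1$ distance $\beta_j$, and their $\chi^2$ divergence is $\beta_j^2/P(J_j)=1/n$. The laws of the two samples are therefore at total variation distance at most $\frac12(e-1)^{1/2}<\frac23$.

We now use Assouad's argument. For any estimator, the average over these two densities of the expected error on $J_j$ is at least $\frac12\beta_j(1-\frac23)$. Averaging over $\sigma$ and summing over $j$ gives $M_n(\Theta)\ge W/6$. The result follows from Lemma 4 and (2.6) as $\varepsilon\to0$. □

REMARKS.

(i) Theorem 2 applies to $\Theta(0,H,L)$ for all $HL\ge1$. By Jensen's inequality, it also applies to the decreasing densities on $(0,L]$ satisfying any family of constraints $\int_0^L\Phi(f)\le K_\Phi$ with $\Phi$ convex. Examples are bounds on $\int f^q$, $q>1$, or on $\int f\log f$. No rate has to be computed.

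(ii) Convexity cannot be dropped from Theorem 1. Let $\Theta$ consist of the uniform densities on $(0,\theta]$, $1\le\theta\le2$, so that $\rho_n(\Theta)=0$. Divide $(1,2]$ into $k=\lceil n^{1/3}\rceil$ equal intervals. If one of them is intact, the risk is at least $1/(4k)$ when $\theta$ is its midpoint. Otherwise all are cut, and Lemma 3 gives $V\ge\frac12(k/n)^{1/2}$ at $\theta=2$. By (2.3), $A_n(\Theta)\ge cn^{-1/3}$ for large $n$.

## 3. Data-dependent bins.

Someone who knows both $f$ and the sample can place the knots so that the random errors partly cancel. We show that this gains little. For the single bandwidth of a kernel estimate, comparisons between such a choice and the best deterministic one are classical [see Devroye (1997)]. Here every knot is free.

We shall use the following bound. For a bounded interval $G=(u,v]$,

$$\mathbb E\sup_{u\le t\le v}(P_n-P)((u,t])\le2\varphi(P(G)),\tag{3.1}$$

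and the same holds with $(t,v]$ in place of $(u,t]$. Indeed, the supremum is at most $P_n(G)$. By symmetrization, its mean is also at most $2/n$ times the expected maximum of a simple random walk with $N=nP_n(G)$ steps. By reflection, this expected maximum is at most $\mathbb EN^{1/2}\le[nP(G)]^{1/2}$.

THEOREM 3. *Inequality (1.3) holds for every density $f$ and every $n\ge1$.*

PROOF. The loss is right-continuous in the knots, so the infimum defining $\ell_n(f)$ may be restricted to rational knots. Enumerate these partitions and choose the best among a long initial segment. This gives a random partition $\hat T$, taking finitely many values, whose loss $Z=\|\hat f_{\hat T}-f\|_1$ has mean arbitrarily close to $\ell_n(f)$.

Let $T^*$ be the $\frac1{200}$-rounding of $\hat T$. Since $Z\ge B(\hat T,f)$, Lemma 3 and (2.4) give

$$B(T^*,f)\le200\,\mathbb EZ.\tag{3.2}$$

Let $J_1,\dots,J_p$ be the bounded bins of $T^*$. It remains to bound $W=\sum_j\varphi(P(J_j))$.

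Choose a residue class of indices modulo $1025$ which contributes at most $W/1025$ to this sum, and call the corresponding bins *gates*. The other bounded bins form maximal runs of at most $1024$ bins, whose unions we call *blocks*. By (2.2), the sum of $\varphi(P(K))$ over all blocks $K$ is at least $32W/1025$. All blocks but at most two lie between two gates. From now on $K$ ranges over those which do, and so

$$\sum_K\varphi(P(K))\ge\frac{32W}{1025}-\sqrt2\,n^{-1/2}.\tag{3.3}$$

For a gate $G$, let $\omega_G$ be the sum of the two suprema in (3.1). Then $\sum_G\mathbb E\omega_G\le4W/1025$. For a block $K$, put $D_K=[P(K)-P_n(K)]^+$, and let $E_K$ be the event that $\hat T$ cuts both adjacent gates.

On $E_K$, let $\tau$ and $\tau'$ be the first knots of $\hat T$ in these two gates. The interval $(\tau,\tau']$ is a union of bins of $\hat T$, so the loss on it is at least $[(P-P_n)((\tau,\tau'])]^+$. It consists of $K$, a final part of the left gate and an initial part of the right gate. The intervals obtained from different blocks are disjoint. Therefore

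$$Z\ge\sum_KD_K1_{E_K}-\sum_G\omega_G.\tag{3.4}$$

We have $\mathbb ED_K=\frac12m(P(K))$ and $\mathbb ED_K^2\le\min\{P(K)^2,P(K)/n\}\le\varphi(P(K))^2$. Also $\mathbb P(E_K^c)\le1/100$ by (2.4). Lemma 1 and the Cauchy–Schwarz inequality give, without any independence,

$$\mathbb E[D_K1_{E_K}]\ge\Big[\frac{1-P(K)}{\sqrt8}-\frac1{10}\Big]\varphi(P(K))\ge\frac{\varphi(P(K))}4-\frac{P(K)}{(8n)^{1/2}}.$$

With (3.3) and (3.4), this yields $\mathbb EZ\ge4W/1025-(2n)^{-1/2}$. Finally, by (2.3) and (3.2),

$$\rho_n(f)\le2B(T^*,f)+W+n^{-1/2}\le657\,\mathbb EZ+183\,n^{-1/2}.\qquad\square$$

Together, Theorems 1 and 3 show that on a convex class of decreasing densities, no rule for choosing the bins improves on the best fixed partition by more than an absolute factor, up to a term of order $n^{-1/2}$.

One such rule gives the Grenander estimator $\hat g_n$, the slope of the least concave majorant of the empirical distribution function $F_n$. Write $R_n(\hat g_n,f)$ for its risk. The upper bound in (3.5) below is essentially that of Birgé (1989). The point of the statement is the lower bound.

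COROLLARY 1. *For every decreasing density $f$ and every $n\ge1$,*

$$\frac{\rho_n(f)+n^{-1/2}}{1504}\le R_n(\hat g_n,f)\le13\,[\rho_n(f)+n^{-1/2}].\tag{3.5}$$

*Consequently, for every convex class $\Theta$ of decreasing densities,*

$$c\,[A_n(\Theta)+n^{-1/2}]\le\sup_{f\in\Theta}R_n(\hat g_n,f)\le13\,[A_n(\Theta)+n^{-1/2}].$$

PROOF. The estimator $\hat g_n$ is the histogram whose knots are the vertices of the majorant, so $R_n(\hat g_n,f)\ge\ell_n(f)$. If $x$ is the median of $P$, then $\|\hat g_n-f\|_1\ge2[F_n(x)-\frac12]^+$. Hence $R_n(\hat g_n,f)\ge m(\frac12)\ge\frac14n^{-1/2}$. Theorem 3 now gives the lower bound.

For the upper bound we recall Birgé's argument in our notation. Given $T$, let $g$ be equal on each bin to the slope of the least concave majorant of $F_n$ on the closure of that bin. Pooling adjacent violators transforms $g$ into $\hat g_n$. Replacing an increasing function by its mean on an interval does not increase its $\mathbb L^1$ distance to a decreasing function [Birgé (1987b), Proposition 1]. Thus $\|\hat g_n-f\|_1\le\|g-f\|_1$.

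On a bounded bin $I=(u,v]$,

$$\int_I|g-\hat f_T|=2\sup_{u\le t\le v}\Big[P_n((u,t])-\frac{t-u}{v-u}P_n(I)\Big].$$

With $P$ in place of $P_n$, the supremum would be at most $\beta_f(I)$. By (3.1) and Lemma 1, the right-hand side therefore has mean at most $2\beta_f(I)+5\varphi(P(I))$. On the last bin, the mean error of $g$ is at most $2P(I)$. Altogether $R_n(\hat g_n,f)\le4B(T,f)+6V(T,f)$, and (2.3) gives the upper bound. The last assertion follows from Theorem 1. □

## 4. Classes without monotonicity.

Monotonicity entered the proof of Theorem 1 only through (2.1). In general $\beta_f$ is merely convex in $f$, and a mixture may have a much smaller bias than its components. The next result gives the exact cost of this cancellation.

THEOREM 4. (i) *Inequality (1.4) holds for every convex class of densities and every $n\ge3$.*

(ii) *For every sufficiently large $n$ there is a convex class $\Theta$ of densities on $(0,1]$, depending on $n$, such that*

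$$A_n(\Theta)\ge\frac14,\qquad\rho_n(\Theta)\le C\,\frac{\log\log n}{\log n}.$$

PROOF OF (i). Put $\rho^*=\rho_n(\Theta)+n^{-1/2}$ and $\Lambda=1+\log n$. Fix a finitely supported $\pi$ on $\Theta$ and $s>0$. Take the intervals of Lemma 4 and write $\varphi_j=\varphi(\bar P(J_j))$. By Proposition 1, and since $s$ is arbitrarily large, it suffices to show that

$$W=\sum_j\varphi_j\le C\rho^*\Lambda/\log\Lambda.\tag{4.1}$$

Let $g\in\Theta$ satisfy $g\ge\bar f/2$, so that $\varphi(\int_{J_j}g)\ge\varphi_j/2$. For any $T$, each $J_j$ is intact or cut. By Lemma 3,

$$\sum_j\min\{\beta_g(J_j),\varphi_j\}\le B(T,g)+2\sqrt2\,V(T,g).$$

Using (2.3) and minimizing over $T$, we get

$$\sum_j\min\{\beta_g(J_j),\varphi_j\}\le5\rho^*.\tag{4.2}$$

Let $f,f'$ be independent with law $\pi$, and put $Y_j=\beta_{f-f'}(J_j)/\varphi_j$. Lemma 4 shows that $0\le Y_j\le2n$ and $\mathbb EY_j\le2$. By Jensen's inequality,

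$$\beta_{\bar f}(J_j)\le\varphi_j\le\beta_{\bar f}(J_j)+\varphi_j\mathbb EY_j.$$

Applying (4.2) to $\bar f$ therefore gives

$$W\le5\rho^*+\sum_j\varphi_j\mathbb EY_j.\tag{4.3}$$

We bound the last sum by applying (4.2) to random mixtures. Take finitely many weights $w_i\ge0$ with sum at most $\frac12$, and independent densities $f_i,f_i'$ with law $\pi$. Set

$$g=\Big(1-\sum w_i\Big)\bar f+\sum w_if_i,$$

and define $g'$ in the same way from the $f_i'$. Both satisfy (4.2).

Lévy's inequality states that $\mathbb P(\max_i\|\xi_i\|>t)\le2\mathbb P(\|\sum_i\xi_i\|>t)$ for independent symmetric random vectors [Ledoux and Talagrand (1991), Proposition 2.3]. Apply it to $\xi_i=w_i(f_i-f_i')$ with the seminorm $\beta_\cdot(J_j)$. If the $Y_{ij}$ are independent copies of $Y_j$, then

$$\varphi_j\mathbb E\min\{\max_iw_iY_{ij},1\}\le2\,\mathbb E\min\{\beta_{g-g'}(J_j),\varphi_j\}\le4\,\mathbb E\min\{\beta_g(J_j),\varphi_j\}.$$

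Hence

$$\sum_j\varphi_j\mathbb E\min\{\max_iw_iY_{ij},1\}\le20\rho^*.\tag{4.4}$$

We make two choices of weights. The single weight $w_1=\frac12$ gives

$$\sum_j\varphi_j\mathbb E[Y_j;\,Y_j\le4\Lambda^{1/2}]\le80\Lambda^{1/2}\rho^*.\tag{4.5}$$

Next take $w_i=1/(4\Lambda i)$, $1\le i\le n$. For $1/(2\Lambda)\le t\le1/(2\Lambda^{1/2})$, put

$$\psi_j(t)=\sum_{i=1}^n\mathbb P(w_iY_j>t)=\mathbb E\,\#\{1\le i\le n:i<Y_j/(4\Lambda t)\}.$$

Then $\psi_j(t)\le\mathbb EY_j/(4\Lambda t)\le1$. When $Y_j>4\Lambda^{1/2}$, the number $x=Y_j/(4\Lambda t)$ lies in $(2,n]$, so at least $x/2$ indices are counted. It follows that

$$\mathbb P(\max_iw_iY_{ij}>t)\ge1-e^{-\psi_j(t)}\ge\frac{\psi_j(t)}2\ge\frac{\mathbb E[Y_j;\,Y_j>4\Lambda^{1/2}]}{16\Lambda t}.$$

The integral of $1/t$ over the stated range is $\frac12\log\Lambda$. Integrating and using (4.4), we obtain

$$\sum_j\varphi_j\mathbb E[Y_j;\,Y_j>4\Lambda^{1/2}]\le640\,\rho^*\Lambda/\log\Lambda.\tag{4.6}$$

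Since $\Lambda^{1/2}\le\Lambda/\log\Lambda$, inequalities (4.3), (4.5) and (4.6) imply (4.1). □

PROOF OF (ii). We build $k$ regions, each of which is hard only for mixtures with weights of a particular size. No mixture can be hard in many regions at once.

Let $k$ be the largest power of $2$ with $k^{8k+1}\le2n$. For large $n$ we have $k\ge2$ and $k\ge c\log n/\log\log n$. Let $q$ be a power of $2$ with $2n\le kq^2<8n$. The numbers $h_r=k^{4r}$, $1\le r\le k$, are then powers of $2$ between $16$ and $q$. In the field $\mathbb F_q$, choose sets $E_r$ of cardinality $q/h_r$ containing at most one element of each pair $\{v,v+1\}$.

Divide $(0,1]$ into $k$ equal *regions*, and each region into $q^2$ equal *slots*. Label the slots of each region by $(u,v)\in\mathbb F_q^2$ so that $(u,v)$ and $(u,v+1)$ are adjacent. This is possible because the characteristic is $2$. For $i\in\mathbb F_q$, let $f_i$ equal $h_r$ on the slots of region $r$ with $iu+v\in E_r$, and $0$ elsewhere.

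Under the uniform law on region $r$, each $f_i$ has mean $1$ and variance at most $h_r$. These functions are pairwise independent there, since $(u,v)\mapsto(iu+v,i'u+v)$ is a bijection for $i\ne i'$. In particular they are densities. Let $\Theta$ be their convex hull and $\bar f=q^{-1}\sum_if_i$.

*Fixed bins.* Consider the intervals $J$ formed by two slots $(u,v),(u,v+1)$ with $u\ne0$. They are disjoint, have total length $1-1/q$, and satisfy $|J|\le1/n$.

On such an interval $\bar f=1$, so $\varphi(\int_J\bar f)\ge|J|$. If $J$ lies in region $r$, then $f_i$ is nonzero on exactly one of its two slots for a fraction $2/h_r$ of the indices $i$. For these indices $\beta_{f_i}(J)=h_r|J|/2$, and for the others it is $0$. Thus $q^{-1}\sum_i\beta_{f_i}(J)=|J|$. For every $T$, Lemma 3 and (2.3) now give

$$1-\frac1q\le\frac1q\sum_iB(T,f_i)+\sqrt2\,V(T,\bar f)\le3\sup_{f\in\Theta}R_n(T,f)+2n^{-1/2}.$$

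Hence $A_n(\Theta)\ge\frac14$ for large $n$.

*Bins adapted to $f=\sum w_if_i$.* In region $r$, call $i$ *heavy* if $w_i>k^2/h_r$, *light* if $w_i\le1/(k^2h_r)$, and *medium* otherwise. The ranges $(k^{-4r-2},k^{-4r+2}]$ are disjoint, so each index is medium in at most one region. If $\mu_r$ is the total medium weight in region $r$, then $\sum_r\mu_r\le1$.

Region $r$ has at most $h_r/k^2$ heavy indices. The corresponding $f_i$ are therefore nonzero on at most $q^2/k^2$ of its slots in all. Take as knots the positive endpoints of these slots and of the regions. There are at most $16n/k^2+k\le25n/k^2$ bounded bins, so $V(T,f)\le5/k$ by (2.2).

In region $r$, the function $\sum_{\rm heavy}w_if_i+\sum_{\rm light}w_i$ is constant on each bin. By pairwise independence, its $\mathbb L^1$ distance to $f$ on that region is at most

$$\frac1k\Big[\mu_r+\Big(h_r\sum_{\rm light}w_i^2\Big)^{1/2}\Big]\le\frac1k\Big[\mu_r+\frac1k\Big].$$

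Summing over $r$ gives $B(T,f)\le2/k$. By (2.3), $\rho_n(f)\le9/k$. □

## 5. Concluding remarks.

— The partition of Theorem 1 comes from a separation argument, a rounding and a passage to the limit. It depends on $n$ and $\Theta$, and we have no closed form for it. On $\Theta(a,H,L)$, the direct computation of Birgé (1987b) gives better constants.

— Our comparisons with fixed bins concern maximal risks. At an individual density, the Grenander estimator may do much better than a histogram designed for the whole class, and (3.5) determines its risk there up to an absolute factor. Convexity guarantees that the class contains densities at which this advantage disappears, up to constants and the term $n^{-1/2}$.

— We have not tried to optimize the constants, particularly in Section 3. We do not know the best factor in (1.1), nor whether the terms in $n^{-1/2}$ can be removed from (1.1)–(1.3).

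— Lemma 3 rests on the fact that an interval has two endpoints. We do not know whether Theorem 1 has an analogue for rectangular bins in higher dimensions.
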